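# Network-Independent Noise Gain in Distributed Strongly Convex Optimization on Weight-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an exact, time-invariant distributed optimization algorithm whose noise gain is bounded independently of the network. The agents communicate over a fixed, strongly connected, weight-balanced digraph, and each holds an $m$-strongly convex objective with $M$-Lipschitz gradient. The algorithm feeds back fractional integrals, of order $\alpha<1/2$, of the disagreement on several channels. Its parameters depend only on $m$, $M$ and $\alpha$. Without noise, the estimates converge to the minimizer with no special initialization. With persistent noise, the transmitted signals have bounded second moments, and the long-run average of the mean-square error is at most a constant times the total noise intensity. This constant is independent of the number of agents, the topology, the weights and the link delays, which may be arbitrary constants. For white noise of constant covariance, no delays and sufficiently many channels, a network-independent steady-state bound holds for every individual agent. The price is an infinite-dimensional memory and a transient bound that decays only like $T^{-\alpha}$. Among exact algorithms with identical linear time-invariant agents, none of finite order satisfies the same estimates, and none satisfies them with $\alpha>1/2$.

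## 1. Introduction

A distributed optimization algorithm that runs indefinitely must tolerate noise that never dies out. Mateos-Núñez and Cortés [15] proved that proportional-integral feedback does so on weight-balanced digraphs: their dynamics is exact without noise and noise-to-state stable in second moment with it. Their result leaves three obstacles for large networks. The feedback gain has to be chosen from the topology. The bound on the noise gain depends on the size and the spectrum of the network. Finally, the noise accumulates in the average of the integrator states, and the agents must transmit those states. We ask whether one time-invariant algorithm can be exact on all weight-balanced digraphs, accumulate no noise in its messages, and have a noise gain that does not deteriorate with the network. For strongly convex local objectives, the answer is yes.

*Literature review.* Integral feedback for distributed optimization was developed in [21, 6, 11]. On digraphs, these analyses and the recent one in [13] impose conditions that couple the gains to the connectivity. Gradient tracking has been made robust to noisy communication with a network-dependent stepsize [18] or with decaying gains [22, 23]. Decaying gains can remove the effect of the noise altogether, but they give up time invariance. The self-healing methods of [4] are exact and time-invariant, at the cost of states that grow linearly in time. Delays have been handled by passivity on undirected graphs [8] and under a delay bound on digraphs [5]. For consensus dynamics, the growth of noise amplification with network size is studied in [1], and the loss of stability on large directed rings in [19]. We know of no earlier exact, time-invariant algorithm whose noise gain is bounded uniformly over weight-balanced digraphs for nonquadratic objectives.

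Several of our ingredients are classical. These include fractional integral control [17], its approximation by interlaced poles and zeros [16], and the small-gain theorem [24]. That fractional integration of order below $1/2$ keeps white noise stationary is the basic fact about long-memory time series [7, 10]. Bounding a variance through linearized dynamics follows an idea of Helffer and Sjöstrand [9]. Fractional memory appears in distributed optimization in [14], where it acts on past gradients rather than on the disagreement.

*Statement of contributions.* We assume that every local objective is $m$-strongly convex with $M$-Lipschitz gradient, and we write $\kappa=M/m$. This is more than [15] assumes, since there only one objective needs to be strongly convex.

Our first result, Theorem 4.2, gives an algorithm that broadcasts $O(\log 2\kappa)$ vectors and uses no information about the network. It is exact, its messages have bounded second moments, and its time-averaged noise gain is bounded uniformly over all strongly connected, weight-balanced digraphs and all constant delays. Our second result, Theorem 4.3, concerns white noise of constant covariance on networks without delays. With $O_\alpha(\kappa)$ vectors per message, it bounds the steady-state error of each agent by a network-independent multiple of the local noise level.

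We give up exponential convergence and finite memory. Corollary 4.4 shows that a memory of size logarithmic in the tolerated bias suffices for the time-averaged bound. Proposition 4.5 shows that, for linear time-invariant agents, infinite memory is needed and the exponent $1/2$ cannot be exceeded.

*Organization.* Section 2 collects notation and tools, and Section 3 describes the model. Section 4 states the algorithm and the results, and Section 5 proves the two theorems. Section 6 concludes. The appendix contains a scalar lemma and the two remaining proofs.

## 2. Preliminaries

### 2.1. Notational conventions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|_{\mathcal F}$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the norm of $L^2(0,\infty)$. An $N\times N$ matrix acts on $(\mathbb R^d)^N$ through its Kronecker product with $\mathrm I_d$. Causal convolution is denoted by $*$, the Laplace transform by a hat, and the open right half-plane by $\mathbb C_+$. For a process $X$, we set
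$$\langle X\rangle_T:=\Big(\frac1T\int_0^T\mathbb E\|X(t)\|^2\,dt\Big)^{1/2}.$$

### 2.2. Graph theory

A digraph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is given by $(\mathsf Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The digraph is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. If it is also strongly connected, then $\mathsf L$ has kernel $\operatorname{span}\{\mathbb 1\}$ and range $\mathbb 1^\perp$. Hence, with $\Pi:=\mathbb 1\mathbb 1^\top/N$ and $\mathsf L^\dagger$ the pseudoinverse,
$$\mathrm I=\Pi+\mathsf L\mathsf L^\dagger.\tag{2.1}$$

### 2.3. Analytic and probabilistic tools

We use four standard facts.

**(T1)** *Von Neumann's inequality* [20]. Call a matrix $\Lambda$ accretive if $\operatorname{Re}v^*\Lambda v\ge0$ for all complex $v$. If $\Lambda$ is accretive and $\phi$ is rational and bounded on $\{\operatorname{Re}\lambda\ge0\}$, then $\|\phi(\Lambda)\|\le\sup_{\operatorname{Re}\lambda\ge0}|\phi(\lambda)|$.

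**(T2)** *Paley–Wiener and Plancherel.* An analytic function $\hat v$ on $\mathbb C_+$ is the transform of some $v\in L^2$ exactly when $\sup_{\epsilon>0}\frac1{2\pi}\int\|\hat v(\epsilon+\mathrm i\omega)\|^2d\omega$ is finite, and this supremum equals $\|v\|_{L^2}^2$. If $\|\hat H\|\le h_0$ on $\mathbb C_+$, then convolution with $H$ has norm at most $h_0$ on every $L^2(0,T)$.

**(T3)** *Weighted norms.* For $0<\alpha<1/2$ there are constants $c_\alpha,c'_\alpha$ such that, for $v\in L^2$,
$$\|t^\alpha v\|_{L^2}^2=c_\alpha\iint\frac{\|\hat v(\mathrm i\omega)-\hat v(\mathrm i\omega')\|^2}{|\omega-\omega'|^{1+2\alpha}}\,d\omega\,d\omega',\qquad\int\frac{\|\hat v(\mathrm i\omega)\|^2}{|\omega|^{2\alpha}}\,d\omega\le c'_\alpha\|t^\alpha v\|_{L^2}^2 .$$
The identity follows from Plancherel's theorem. The inequality is Pitt's [2].

**(T4)** *Gaussian Poincaré inequality* [3]. Let $\mathrm B$ be a Brownian motion on $[0,T]$ and $\Phi$ a continuous functional of its path. If $|\Phi(\mathrm B+\int_0^\cdot h)-\Phi(\mathrm B)|\le\Lambda\|h\|_{L^2}$ for all paths and all $h\in L^2$, then $\operatorname{Var}\Phi(\mathrm B)\le\Lambda^2$.

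## 3. Network model and problem statement

Consider $N$ agents on a fixed, strongly connected, weight-balanced digraph. The link from $j$ to $i$ has an unknown constant delay $\tau_{ij}\ge0$. When the agents broadcast a signal $y$, agent $i$ obtains a noisy version of
$$(\mathcal Ly)_i(t):=\sum_ja_{ij}\big(y_i(t)-y_j(t-\tau_{ij})\big).$$
Its computations are noisy as well.

Agent $i$ knows a differentiable function $f_i:\mathbb R^d\to\mathbb R$ that is $m$-strongly convex and has $M$-Lipschitz gradient. The goal is to find the minimizer $x_{\min}$ of $\sum_if_i$. Set
$$\kappa:=\frac Mm,\qquad c:=\frac{M+m}2,\qquad r:=\frac{M-m}2,\qquad\tilde f(x):=\sum_if_i(x_i),\qquad x^*:=\mathbb 1\otimes x_{\min}.$$
The map $x\mapsto cx-\nabla\tilde f(x)$ is $r$-Lipschitz. Since $\sum_i\nabla f_i(x_{\min})=0$, the vector $z^*:=-\mathsf L^\dagger\nabla\tilde f(x^*)$ satisfies $\mathsf Lz^*=-\nabla\tilde f(x^*)$.

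We seek a time-invariant algorithm that is designed from $m$ and $M$ alone and is exact without noise. Under noise, its messages should have bounded second moments, and its noise gain should be bounded independently of the network.

## 4. Robust distributed optimization with long memory

Fix $\alpha\in(0,1/2)$ and let $b:=m/32$. Define a measure $\mu$ on $(0,b)$ and a filter $K$ by
$$\mu(d\rho):=\frac{\sin\pi\alpha}\pi\Big(\frac{b-\rho}\rho\Big)^\alpha d\rho,\qquad K(s):=1+\int\frac{\mu(d\rho)}{s+\rho}=\Big(1+\frac bs\Big)^\alpha.\tag{4.1}$$
The last identity follows by expanding both sides in powers of $b/s$. In particular, $\mu$ has mass $\alpha b$.

Each agent runs $n+1$ channels, indexed by $l=0,\dots,n$. Their gains and weights satisfy
$$\gamma_l:=4^{-l},\qquad w_l:=\frac{\eta^l}{\sum_{j=0}^n\eta^j},\qquad1\le\eta\le\frac{12}{11},\qquad w_0\le\frac1{5\kappa}.\tag{4.2}$$
One valid choice is $\eta=12/11$ and $n=\lceil12\ln5\kappa\rceil$.

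On channel $l$, agent $i$ broadcasts $y^l_i\in\mathbb R^d$ and keeps private leaky integrators $z^l_{\rho,i}\in\mathbb R^d$, one for each $\rho\in(0,b)$. The estimates are $x:=\sum_lw_ly^l$, and the dynamics is
$$\begin{aligned}
dy^l&=-\Big[\nabla\tilde f(x)+\xi+c\,(y^l-x)+\gamma_l\Big(\mathcal Ly^l+\int z^l_\rho\,\mu(d\rho)\Big)\Big]dt+\Sigma^l\,d\mathrm B,\\
dz^l_\rho&=\big(-\rho z^l_\rho+\mathcal Ly^l\big)\,dt+\Sigma^l_\rho\,d\mathrm B .
\end{aligned}\tag{4.3}$$
Here $\mathrm B$ is a finite-dimensional Brownian motion and $\xi$ is an error in the gradients. The processes $\xi,\Sigma^l,\Sigma^l_\rho$ are progressively measurable, jointly in $\rho$. We assume that, for some $S\ge0$ and all $t,l,\rho$,
$$\mathbb E\|\xi(t)\|^2\le S^2,\qquad\mathbb E|\Sigma^l(t)|_{\mathcal F}^2\le S^2,\qquad\mathbb E|\Sigma^l_\rho(t)|_{\mathcal F}^2\le S^2.\tag{4.4}$$
An *initial state* is deterministic. It consists of continuous histories of the $y^l$ and $\mu$-integrable functions $\rho\mapsto z^l_\rho(0)$.

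Two ideas underlie the design. First, $K$ has infinite gain at zero frequency, which enforces exact agreement. Yet its memory decays like $t^{\alpha-1}$, which is square integrable, so noise does not accumulate. Second, a directed network can resonate with a channel and amplify disturbances. Because the phase lag of $K$ is below $\pi/4$, the resonance has bounded height. Because the gains $\gamma_l$ are geometrically spaced, each mode resonates with only a few channels, and averaging the channels almost removes the amplification.

*Remark 4.1.* (Communication and computation noise). Suppose that every link and every channel adds independent white noise of amplitude $\sigma_0$ to each coordinate. Then $\mathcal Ly^l\,dt$ is replaced by $\mathcal Ly^l\,dt+J^l\,d\mathrm B$, where $\|J^l\|\le\sigma_0\max_i\sum_ja_{ij}$. This is (4.3) with $\Sigma^l=-\gamma_lJ^l$ and $\Sigma^l_\rho=J^l$. Computation noise adds further columns to these matrices. If all of them have spectral norm at most $\sigma$ and $\xi=0$, then (4.4) holds with $S^2=Nd\sigma^2$. •

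We call a constant a *design constant* if it depends only on $m,M,\alpha,n,\eta$. Such a constant is independent of $N$, $d$, the digraph, its weights and its delays.

**THEOREM 4.2.** (Network-independent noise gain). *Under the assumptions of Section 3, (4.2) and (4.4), there is a design constant $C$ such that the solution of (4.3) from any initial state has the following properties.*

*(i) For all $T\ge1$,*
$$\langle x-x^*\rangle_T+\max_l\langle y^l-x^*\rangle_T\le C\Big(S+\frac{\|z^*\|}{T^\alpha}+R(T)\Big).\tag{4.5}$$
*The term $R(T)$ does not depend on the noise and tends to zero. If there are no delays and the integrators start at zero, then $R(T)=\max_l\|y^l(0)-x^*\|/\sqrt T$.*

*(ii) For each $l$, $\sup_t\mathbb E\|y^l(t)\|^2<\infty$. Moreover, $\limsup_t\mathbb E\|x(t)-x^*\|^2\le C'S^2$, where $C'$ may depend on the network. In particular, $x(t)\to x^*$ when $S=0$.*

*(iii) If $\xi=0$ and the matrices $\Sigma^l,\Sigma^l_\rho$ are deterministic and constant in time, then the law of $x(t)$ converges in the 2-Wasserstein distance, and $\lim_t\mathbb E\|x(t)-x^*\|^2\le C^2S^2$.*

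In the setting of Remark 4.1, the long-run mean-square error per agent is therefore $O(\sigma^2d)$ on average over the agents. The next result shows that the error cannot concentrate on a few of them.

**THEOREM 4.3.** (Uniform accuracy of every agent). *For each $\alpha\in(0,1/2)$ there is $n_\alpha\ge5$ with the following property. Under the assumptions of Section 3, let $\eta=1$ and $n\ge n_\alpha\kappa$. Suppose that there are no delays, that $\xi=0$, and that the matrices $\Sigma^l,\Sigma^l_\rho$ are deterministic, constant in time and of spectral norm at most $\sigma$. Then there is a design constant $C$ such that, from any initial state, $\operatorname{Cov}x(t)\preccurlyeq C\sigma^2\mathrm I$ for all $t$, and*
$$\lim_{t\to\infty}\mathbb E\|x_i(t)-x_{\min}\|^2\le C\sigma^2d\qquad\text{for every agent }i .$$

In our proof, the coefficient of $\|z^*\|$ in (4.5) contains the factor $4^n$. This factor is polynomial in $\kappa$ for the choice given after (4.2), and exponential in $\kappa$ in the setting of Theorem 4.3.

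The continuum of integrators can be replaced by finitely many, at the cost of a small bias.

**COROLLARY 4.4.** (Finite memory). *For each $J\ge1$, the measure $\mu$ in (4.3) can be replaced by a measure with $J$ atoms, chosen from $m$, $\alpha$ and $J$ alone, so that Theorem 4.2(i) holds with $T^{-\alpha}+e^{-\alpha(1-2\alpha)J}$ in place of $T^{-\alpha}$. The constant does not depend on $J$.*

To see what cannot be improved, take $f_i(x)=\frac12(x-\theta_i)^2$ on $\mathbb R$ and no delays. In a *linear algorithm*, all agents run the same causal linear time-invariant system, started at rest. Its inputs are $\theta_i$ and $e_i=(\mathsf Ly)_i$. Its outputs are $x_i$ and a message $y_i\in\mathbb R^{n_y}$, with no direct feedthrough from $e_i$ to $y_i$. The algorithm is *exact* if $x(t)\to\Pi\theta$ for every constant $\theta$. A time-varying $\theta$ represents a gradient error. By a *ring* we mean a directed cycle whose edges have a common weight in $(0,1]$.

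**PROPOSITION 4.5.** (Limits of linear algorithms). *Consider a linear algorithm that is exact on all rings.*

*(i) If it has finite order, then there is no $C$ such that $\limsup_T\langle x\rangle_T\le C\sup_t\|\theta(t)\|$ for all rings and all bounded inputs $\theta$.*

*(ii) Suppose that its message is bounded when $\theta_i\equiv1$ and $e_i\equiv0$. Suppose also that, for some $V$, adding white noise $v\dot{\mathrm B}$ to $e$ when $\theta=0$ gives $\sup_t\mathbb E\|x(t)\|^2\le V\|v\|^2$, for all rings and all vectors $v$. Then there are no $\alpha>1/2$ and $C$ such that the noiseless responses to constant $\theta$ satisfy*
$$\langle x-x^*\rangle_T\le C\big(\|z^*\|T^{-\alpha}+\|\theta\|T^{-1/2}\big)$$
*for all rings and all $T\ge1$.*

## 5. Algorithm properties and stability analysis

We write the algorithm as a linear convolution in feedback with an $r$-Lipschitz map, and then estimate the convolution. Unless stated otherwise, $C$ denotes a design constant that may change from line to line.

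### 5.1. Convolution form and existence of solutions

By (4.1), for $s\in\mathbb C_+$,
$$\operatorname{Re}K(s)\ge1,\qquad|\arg K(s)|\le\frac\pi4,\qquad|K(s)-1|\le\frac b{2|s|}.\tag{5.1}$$
The kernel $k(t):=\int e^{-\rho t}\mu(d\rho)$ satisfies $k(t)\le C\min\{1,t^{\alpha-1}\}$. Since $\alpha<1/2$, we have $k\in L^2$.

Solving the equation for $z^l_\rho$ and applying the stochastic Fubini theorem gives $\int z^l_\rho\,\mu(d\rho)=\varphi^l+k*\mathcal Ly^l+\chi^l$, where
$$\varphi^l(t):=\int e^{-\rho t}z^l_\rho(0)\,\mu(d\rho),\qquad\chi^l(t):=\int_0^t\Big(\int e^{-\rho(t-t')}\Sigma^l_\rho(t')\,\mu(d\rho)\Big)d\mathrm B(t').$$
The function $\varphi^l$ is bounded, and it tends to zero by dominated convergence. The Itô isometry and Minkowski's inequality give
$$\mathbb E\|\chi^l(t)\|^2\le\|k\|_{L^2}^2S^2.\tag{5.2}$$
After this substitution, (4.3) is pathwise a Volterra equation with delays, Lipschitz coefficients and locally bounded forcing. Picard iteration gives a unique global solution.

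Let $G_l$ solve $\dot G_l=-cG_l-\gamma_l(\mathcal LG_l+k*\mathcal LG_l)$ with $G_l(0)=\mathrm I$ and zero history. Put $G:=\sum_lw_lG_l$ and $\zeta:=s+c$. For large $\operatorname{Re}s$,
$$\hat G_l(s)=\big(\zeta\mathrm I+\gamma_lK(s)\mathsf L(s)\big)^{-1},\qquad(\mathsf L(s)v)_i:=\sum_ja_{ij}\big(v_i-e^{-s\tau_{ij}}v_j\big),\tag{5.3}$$
and therefore
$$\gamma_lK\,\hat G_l\mathsf L(s)=\mathrm I-\zeta\hat G_l .\tag{5.4}$$

Write $\tilde x:=x-x^*$ and $\tilde y^l:=y^l-x^*$, and define
$$U(\tilde x):=c\tilde x-\nabla\tilde f(x^*+\tilde x)+\nabla\tilde f(x^*).$$
The map $U$ is $r$-Lipschitz and $U(0)=0$. Since $\mathcal Lx^*=0$, variation of constants gives
$$\tilde y^l=G_l*U(\tilde x)+F_l,\qquad\tilde x=G*U(\tilde x)+F,\qquad F:=\sum_lw_lF_l,\tag{5.5}$$
where
$$F_l:=G_l\,\tilde y^l(0)+G_l*\big[\mathsf Lz^*-\xi-\gamma_l(\varphi^l+h^l+k*h^l+\chi^l)\big]+\int_0^tG_l(t-t')\Sigma^l\,d\mathrm B(t').\tag{5.6}$$
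The history enters through $h^l_i(t):=-\sum_ja_{ij}\mathbf 1_{\{t<\tau_{ij}\}}\tilde y^l_j(t-\tau_{ij})$. This function is bounded and has compact support, so $h^l+k*h^l\in L^2$.

### 5.2. Network-independent bounds on the kernels

The third estimate below is the central one. It says that the averaged channels amplify signals hardly more than an isolated agent does.

**PROPOSITION 5.1.** (Uniform bounds). *The inverse in (5.3) exists throughout $\mathbb C_+$, and*

*(i) $\|\hat G_l(s)\|\le2/c$ on $\mathbb C_+$;*

*(ii) $\|G_lv\|_{L^2}^2\le\|v\|^2/c$ for every vector $v$;*

*(iii) $\|\hat G(s)\|\le(1+1/\kappa)/c$ on $\mathbb C_+$, and hence $r\|\hat G(s)\|\le1-1/\kappa$.*

*Proof.* The matrix $\mathsf L(s)$ is accretive for $s\in\mathbb C_+$, because weight balance gives
$$\operatorname{Re}v^*\mathsf L(s)v\ge\sum_{i,j}a_{ij}\big(|v_i|^2-|v_i||v_j|\big)=\frac12\sum_{i,j}a_{ij}\big(|v_i|-|v_j|\big)^2 .$$
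By (T1), it suffices to prove (i) and (iii) with $\mathsf L(s)$ replaced by a scalar $\lambda$ with $\operatorname{Re}\lambda\ge0$. By (5.1),
$$\operatorname{Re}(\zeta\bar K)\ge c\operatorname{Re}K-|\operatorname{Im}s|\,|\operatorname{Im}K|\ge(c-b/2)\operatorname{Re}K,\tag{5.7}$$
and $b/2\le c/(32\kappa)$. Multiplying $\zeta+\gamma_lK\lambda$ by $\bar K/|K|$ and taking real parts, we obtain
$$|\zeta+\gamma_lK\lambda|\ge c\Big(1-\frac1{32\kappa}\Big)\frac{\operatorname{Re}K}{|K|}\ge\frac c2.\tag{5.8}$$
This proves invertibility and (i).

For (ii), let $\Psi(s):=\operatorname{Re}\big(K(s)\,v^*\hat G_l(s)v\big)$ and $y:=\hat G_l(s)v$. Since $v=\zeta y+\gamma_lK\mathsf L(s)y$, accretivity and (5.7) give $\Psi(s)\ge\frac c2\|y\|^2$. Thus $\Psi$ is a nonnegative harmonic function, and it dominates its Poisson integrals:
$$\Psi(\epsilon+a)\ge\frac1\pi\int\frac a{a^2+\omega^2}\Psi(\epsilon+\mathrm i\omega)\,d\omega\qquad(\epsilon,a>0).$$
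Multiply by $a$ and let $a\to\infty$. Since $a\Psi(\epsilon+a)\to\|v\|^2$, we get $\int\Psi(\epsilon+\mathrm i\omega)\,d\omega\le\pi\|v\|^2$. Now (T2) and uniqueness of Laplace transforms give (ii). They also show that (5.3) is the transform of $G_l$ on all of $\mathbb C_+$.

For (iii), suppose first that $|\operatorname{Im}s|\ge c/16$. Then $|\operatorname{Im}K|\le8b/c\le1/(2\kappa)$, so $|K|/\operatorname{Re}K\le1+1/(2\kappa)$. By (5.8), $|\zeta+\gamma_lK\lambda|\ge c/(1+1/\kappa)$ for every $l$, and the bound follows by averaging.

Suppose next that $|\operatorname{Im}s|\le c/16$. Then $|\arg(K\lambda/\zeta)|\le\frac\pi2+\frac\pi4+\arctan\frac1{16}$ when $\lambda\neq0$. The cosine of this angle is $-17/\sqrt{514}>-3/4$. Therefore
$$|\zeta+\gamma_lK\lambda|^2\ge|\zeta|^2q(t_l),\qquad q(t):=1-\tfrac32t+t^2,\qquad t_l:=4^{-l}|K\lambda/\zeta| .\tag{5.9}$$
Jensen's inequality, Lemma A.1 and (4.2) now give
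$$\Big|\sum_l\frac{w_l}{\zeta+\gamma_lK\lambda}\Big|^2\le\frac1{c^2}\sum_l\frac{w_l}{q(t_l)}\le\frac{1+9w_0}{c^2}\le\frac{(1+1/\kappa)^2}{c^2}.$$
The last assertion follows from $r/c=(\kappa-1)/(\kappa+1)$. ∎

### 5.3. Fading memory

The next two lemmas let us pass from time averages to individual times. All constants in this subsection may depend on the network.

**LEMMA 5.2.** (Integrability of the kernels). *For each $l$, $\sum_{j\ge0}\|G_l\|_{L^2(j,j+1)}<\infty$, and so $G_l\in L^1$. Moreover, $G_l(t)\to0$ as $t\to\infty$, and $\hat G_l(0)\mathsf L=0$.*

*Proof.* Let $s\in\mathbb C_+$ with $|s|\le1$. By (5.4), $\hat G_l\mathsf L(s)=O(|s|^\alpha)$. Since $\mathsf L(s)-\mathsf L=O(|s|)$, we also have $\hat G_l\mathsf L=O(|s|^\alpha)$ and $\mathsf L(s)\Pi=O(|s|)$. The matrices $\hat G_l$ and $\mathsf L(s)$ commute, so (2.1) gives
$$\hat G_l\mathsf L(s)\hat G_l=\hat G_l^2\mathsf L(s)\Pi+\big(\hat G_l\mathsf L(s)\big)\big(\hat G_l\mathsf L\big)\mathsf L^\dagger=O(|s|^{2\alpha}).$$
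Using $K=O(|s|^{-\alpha})$ and $K'=O(|s|^{-1-\alpha})$, we find
$$\hat G_l'=-\hat G_l\big(\mathrm I+\gamma_lK'\mathsf L(s)+\gamma_lK\mathsf L'(s)\big)\hat G_l=O(|s|^{\alpha-1}).$$
For $|s|\ge1$, the middle factor is bounded and $\hat G_l=O(1/|s|)$, so $\hat G'_l=O(|s|^{-2})$.

Fix $p\in(1,1/(1-\alpha))$ and let $p'>2$ be its conjugate exponent. The functions $\omega\mapsto\hat G_l'(\epsilon+\mathrm i\omega)$ are bounded in $L^p$, uniformly in $\epsilon>0$. The Hausdorff–Young inequality and monotone convergence give $tG_l\in L^{p'}$. For $j\ge1$ we have $\|G_l\|_{L^2(j,j+1)}\le j^{-1}\|tG_l\|_{L^{p'}(j,j+1)}$, and this is summable by Hölder's inequality.

Since $G_l\in L^1\cap L^2$ and $k\in L^2$, the equation for $G_l$ gives $\dot G_l\in L^2$. Hence $G_l(t)\to0$. Letting $s\to0$ in $\hat G_l\mathsf L=O(|s|^\alpha)$ gives the last claim. ∎

**LEMMA 5.3.** (Pointwise small gain). *There is a nonnegative $\Gamma\in L^1(\mathbb R)$ with the following property. If $X,u,F$ are locally square integrable, $X=G*u+F$, and $\|u(t)\|\le r\|X(t)\|$ for all $t$, then*
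$$\|X(t)\|^2\le2\|F(t)\|^2+\int_0^\infty\Gamma(t-t')\|F(t')\|^2\,dt'.$$

*Proof.* By causality, we may truncate the three functions to an interval $[0,T]$ containing the time of interest. For $\ell>0$, let $\varpi(t):=e^{-|t|/\ell}$ and $Y^\sharp(t):=\|\varpi(\cdot-t)Y\|_{L^2}$. For $a\ge0$,
$$|\varpi(t)-\varpi(t-a)|\le\min\{1,a/\ell\}\big(\varpi(t)+\varpi(t-a)\big).$$
Commuting $\varpi(\cdot-t)$ with the convolution and using Proposition 5.1(iii), we obtain, for all $t\in\mathbb R$,
$$X^\sharp(t)\le\Big(1-\frac1\kappa\Big)X^\sharp(t)+r\int_0^\infty\|G(a)\|\min\{1,a/\ell\}\big(X^\sharp(t)+X^\sharp(t-a)\big)da+F^\sharp(t).$$
Since $G\in L^1$, for large $\ell$ this reads $X^\sharp\le\nu_0*X^\sharp+F^\sharp$, where $\nu_0$ is a positive measure of mass less than one. The function $X^\sharp$ is bounded, so iteration gives $X^\sharp\le\nu_1*F^\sharp$ with $\nu_1:=\sum_{j\ge0}\nu_0^{*j}$. By Lemma 5.2,
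$$\|X(t)\|\le\|F(t)\|+re^{1/\ell}\sum_{j\ge0}\|G\|_{L^2(j,j+1)}X^\sharp(t-j)\le\|F(t)\|+(\nu_2*F^\sharp)(t)$$
for a finite positive measure $\nu_2$ that does not depend on $T$. The Cauchy–Schwarz inequality gives the claim with $\Gamma:=2\nu_2(\mathbb R)\,\nu_2*\varpi^2$. ∎

### 5.4. Weighted estimates

To treat a single agent, we need the small-gain condition in a norm that emphasizes the distant past. It holds when $\hat G$ varies slowly with $\log s$.

**LEMMA 5.4.** (Slowly varying multipliers). *Let $H\in L^2$ be a matrix kernel with $\|\hat H(s)\|\le h_0$ and $\|\hat H'(s)\|\le\delta/|s|+h_1$ on $\mathbb C_+$. Then*
$$\|t^\alpha(H*v)\|_{L^2}\le(h_0+A_\alpha\delta)\|t^\alpha v\|_{L^2}+A\|v\|_{L^2},$$
*where $A_\alpha$ depends only on $\alpha$, and $A$ depends only on $\alpha,h_0,h_1$.*

*Proof.* The derivative bound extends $\hat H$ continuously to the imaginary axis, except at $0$. Join $\mathrm i\omega$ to $\mathrm i\omega'$ along that axis. If their signs differ, avoid the origin by a semicircle in $\mathbb C_+$ of radius $\min\{|\omega|,|\omega'|\}$. Integrating $\hat H'$ along this path gives
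$$\|\hat H(\mathrm i\omega)-\hat H(\mathrm i\omega')\|\le\delta\,\vartheta(\omega'/\omega)+2\min\{h_0,h_1|\omega-\omega'|\},$$
where $\vartheta(a):=\big|\ln|a|\big|+\pi\mathbf 1_{\{a<0\}}$. Square each of the two terms and integrate against $|\omega-\omega'|^{-1-2\alpha}d\omega'$. By scaling, the first gives $\delta^2|\omega|^{-2\alpha}$ times a finite constant that depends only on $\alpha$. The second gives a finite constant. Now insert
$$(\hat H\hat v)(\mathrm i\omega)-(\hat H\hat v)(\mathrm i\omega')=\hat H(\mathrm i\omega')\big(\hat v(\mathrm i\omega)-\hat v(\mathrm i\omega')\big)+\big(\hat H(\mathrm i\omega)-\hat H(\mathrm i\omega')\big)\hat v(\mathrm i\omega)$$
into the identity in (T3). The triangle inequality and Pitt's inequality give the claim. ∎

**PROPOSITION 5.5.** (Weighted small gain). *Suppose that there are no delays, $\eta=1$, and $n\ge n_\alpha\kappa$, where $n_\alpha:=\max\{5,8A_\alpha\}$. For every function $v$, every unit vector $e$ and every $l$,*
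$$r\|t^\alpha(G*v)\|_{L^2}\le\Big(1-\frac1{2\kappa}\Big)\|t^\alpha v\|_{L^2}+C\|v\|_{L^2},\tag{5.10}$$
$$\|t^\alpha(G_l*v)\|_{L^2}\le C\big(\|t^\alpha v\|_{L^2}+\|v\|_{L^2}\big),\qquad\|t^\alpha G_le\|_{L^2}\le C.\tag{5.11}$$

*Proof.* Without delays, (5.4) gives
$$\hat G_l'=-\Big[\hat G_l+\frac{K'}K(\mathrm I-\zeta\hat G_l)\Big]\hat G_l,\qquad\frac{K'}K=-\frac{\alpha b}{s(s+b)} .$$
Since $\|\mathrm I-\zeta\hat G_l\|\le C|s+b|$, it follows that
$$\|\hat G_l'e\|\le C(1+1/|s|)\|\hat G_le\| .\tag{5.12}$$
Lemma 5.4 now gives the first bound in (5.11).

For the second bound, split $\hat G_le=\frac1{s+1}\hat G_le+\frac s{s+1}\hat G_le$. The first part is the transform of the convolution of $G_l$ with $\exp(-t)e$, and the first bound applies to it. By (5.12), the second part and its derivative are both bounded by $C\|\hat G_le\|$. By Proposition 5.1(ii) and (T2), it is the transform of a function $g$ with $\|g\|_{L^2}+\|tg\|_{L^2}\le C$. This proves (5.11).

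To prove (5.10), let $|\operatorname{Im}s|\le c/16$. By (T1), (5.9) and Lemma A.1,
$$\Big\|\sum_lw_l(\mathrm I-\zeta\hat G_l)\hat G_l\Big\|\le\frac1{c(n+1)}\sup_\lambda\sum_l\frac{t_l}{q(t_l)}\le\frac7{c(n+1)} .$$
Also $|K'/K|\le1/(2|s|)$. Using (5.12) when $|\operatorname{Im}s|\ge c/16$, we conclude that
$$\|\hat G'(s)\|\le\frac4{c(n+1)|s|}+C\qquad\text{on }\mathbb C_+ .$$
Apply Lemma 5.4 with $h_0=(1+1/\kappa)/c$. Since $r<c$ and $4A_\alpha/(n+1)\le1/(2\kappa)$, this gives (5.10). ∎

The reversed digraph is also strongly connected and weight-balanced. Hence Propositions 5.1 and 5.5 hold for the transposed kernels as well.

### 5.5. Proof of Theorem 4.2

*Proof of (i).* Apply (T2) and Proposition 5.1 pathwise to (5.5), and take expectations. This gives
$$\langle\tilde x\rangle_T\le\kappa\max_l\langle F_l\rangle_T,\qquad\langle\tilde y^l\rangle_T\le2\langle\tilde x\rangle_T+\langle F_l\rangle_T .$$
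It remains to bound the terms of (5.6).

By the Itô isometry and Proposition 5.1(ii), applied to each column of $\Sigma^l$, the stochastic integral contributes at most $S/\sqrt c$. By Proposition 5.1(i) and (5.2), the terms with $\xi$ and $\chi^l$ contribute at most $2(1+\|k\|_{L^2})S/c$. The initial value contributes at most $\|\tilde y^l(0)\|/\sqrt{cT}$.

For the term with $z^*$, let $\mathsf A_\tau(t)$ be the matrix with entries $a_{ij}\mathbf 1_{\{t<\tau_{ij}\}}$. Its transform is $(\mathsf L(s)-\mathsf L)/s$. Let $p$ be the function with transform $\hat p(s)=1/(sK(s))$. By (5.4),
$$\frac{\hat G_l\mathsf Lz^*}s=\frac1{\gamma_l}\Big(\hat p\,\mathrm I-c\,\hat p\,\hat G_l-\frac{\hat G_l}K\Big)z^*-\hat G_l\hat{\mathsf A}_\tau z^* .$$
Since $|\hat p(s)|\le b^{-\alpha}|s|^{\alpha-1}$, Plancherel's theorem on the line $\operatorname{Re}s=1/T$ gives
$$\langle p\rangle_T^2\le\frac{e^2}{2\pi T}\int\big|\hat p(1/T+\mathrm i\omega)\big|^2d\omega\le CT^{-2\alpha}.\tag{5.13}$$
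Together with $|K|\ge1$ and Proposition 5.1, this yields
$$\langle G_l*\mathsf Lz^*\rangle_T\le4^n\big(3\langle p\rangle_T+(cT)^{-1/2}\big)\|z^*\|+\frac2c\langle\mathsf A_\tau z^*\rangle_T .$$
The remaining terms are bounded by Proposition 5.1(i). Thus (4.5) holds with
$$R(T):=\max_l\Big(\frac{\|\tilde y^l(0)\|}{\sqrt T}+\langle\varphi^l\rangle_T+\langle h^l+k*h^l\rangle_T\Big)+\langle\mathsf A_\tau z^*\rangle_T .$$
This tends to zero, and it has the stated form when there are no delays and the integrators start at zero.

*Proof of (ii).* Let $F_l^0$ be the sum of the terms in (5.6) that do not involve $\xi$ or $\mathrm B$. Each of these terms is bounded and tends to zero:

- For $G_l\tilde y^l(0)$ and $G_l*\mathsf Lz^*$, this is Lemma 5.2.
- For $G_l*\varphi^l$, use $G_l\in L^1$ and the fact that $\varphi^l$ is bounded and tends to zero.
- The term $G_l*(h^l+k*h^l)$ is a convolution of two $L^2$ functions.

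Since $G_l\in L^1\cap L^2$, the other terms have second moments bounded by a network-dependent multiple of $S^2$. Taking expectations in Lemma 5.3 shows that $\mathbb E\|\tilde x(t)\|^2$ is bounded and that its upper limit is at most $C'S^2$. The bound on $y^l$ follows from (5.5) and $G_l\in L^1$.

*Proof of (iii).* Now $F(t)=F^0(t)+\int_0^tH(t-t')\,d\mathrm B(t')$, where $F^0:=\sum_lw_lF^0_l$ and
$$H:=\sum_lw_l\big(G_l\Sigma^l-\gamma_lG_l*k^l\big)\in L^2,\qquad k^l(t):=\int e^{-\rho t}\Sigma^l_\rho\,\mu(d\rho).\tag{5.14}$$
Fix $a\ge0$. Let $\tilde x'$ be the solution from the same initial state driven by $\mathrm B(a+\cdot)-\mathrm B(a)$, so that $\tilde x'$ has the same law as $\tilde x$. The difference $X(t):=\tilde x(t+a)-\tilde x'(t)$ satisfies the hypotheses of Lemma 5.3, with forcing
$$F^0(t+a)-F^0(t)+\int_0^aG(t+a-t')U(\tilde x(t'))\,dt'+\int_0^aH(t+a-t')\,d\mathrm B(t').$$
By (ii), $G\in L^1$ and $H\in L^2$, the second moment of this forcing is bounded and tends to zero as $t\to\infty$, uniformly in $a$. Lemma 5.3 gives $\sup_a\mathbb E\|X(t)\|^2\to0$. The laws of $x(t)$ are therefore Cauchy in the 2-Wasserstein distance, and they converge. In particular $\mathbb E\|\tilde x(t)\|^2$ converges. Its limit equals the limit of its time averages, which is at most $C^2S^2$ by (i). ∎

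### 5.6. Proof of Theorem 4.3

*Proof.* We bound the covariance first. The noise matrices are constant, so integration by parts defines the stochastic integrals pathwise. By Grönwall's inequality, $x(T)$ is then a continuous function of the path of $\mathrm B$.

Fix $T$, a unit vector $e\in\mathbb R^{Nd}$ and $h\in L^2$. Let $X$ be the difference between the solutions driven by $\mathrm B+\int_0^\cdot h$ and by $\mathrm B$. Since $U$ is $r$-Lipschitz, there is a measurable matrix function $\Delta$ with $\|\Delta(t)\|\le r$ such that
$$X=G*(\Delta X)+H*h,$$
with $H$ as in (5.14). Let $\psi$ solve the linear Volterra equation
$$\psi=G^\top e+G^\top*v,\qquad v(t):=\Delta(T-t)^\top\psi(t)\,\mathbf 1_{\{t\le T\}} .$$
We have $\|v(t)\|\le r\|\psi(t)\|$, so Proposition 5.1 gives $\|v\|_{L^2}\le\kappa r/\sqrt c$. Then (5.10) and (5.11) give
$$\|t^\alpha v\|_{L^2}\le C+\Big(1-\frac1{2\kappa}\Big)\|t^\alpha v\|_{L^2}.$$
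This norm is finite because $v$ has compact support. Hence $\|t^\alpha v\|_{L^2}\le C$, and the functions $\psi_l:=G_l^\top e+G_l^\top*v$ satisfy
$$\|\psi_l\|_{L^2}+\|t^\alpha\psi_l\|_{L^2}\le C.\tag{5.15}$$

Pair the equation for $X$ at time $T-t$ with $v(t)$, and integrate over $[0,T]$. By the equation for $\psi$, the term $\int_0^Tv(t)^\top X(T-t)\,dt$ appears on both sides and cancels. What remains is
$$\begin{aligned}
e^\top X(T)&=e^\top(H*h)(T)+\int_0^Tv(t)^\top(H*h)(T-t)\,dt\\
&=\sum_lw_l\int_0^T\psi_l(t)^\top\big(\Sigma^lh-\gamma_lk^l*h\big)(T-t)\,dt .
\end{aligned}$$
Let $g_l(t):=\|\psi_l(t)\|$. Since $\|k^l(t)\|\le\sigma k(t)$,
$$|e^\top X(T)|\le\sigma\max_l\big(\|g_l\|_{L^2}+\|k*g_l\|_{L^2}\big)\|h\|_{L^2}.$$
Now $|\hat k(\mathrm i\omega)|=|K(\mathrm i\omega)-1|\le2+(b/|\omega|)^\alpha$. Pitt's inequality and (5.15) therefore give $\|k*g_l\|_{L^2}\le C$, and so $|e^\top X(T)|\le C\sigma\|h\|_{L^2}$. By (T4), $\operatorname{Var}(e^\top x(T))\le C\sigma^2$. This is the covariance bound.

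It remains to bound the means. By Theorem 4.2(iii), $\mathbb E\tilde x(t)$ and $\mathbb EU(\tilde x(t))$ converge to limits $\bar x$ and $\bar u$, and each $\mathbb E\|\tilde x_i(t)\|^2$ converges. Taking expectations and limits in (5.5) gives $\bar x=\hat G(0)\bar u$. Without delays, $\hat G(s)\Pi=\Pi/\zeta$. Lemma 5.2 and (2.1) then give $\hat G(0)=\Pi/c$. All agents therefore have the same limiting mean, and Theorem 4.2(iii) with $S^2=Nd\sigma^2$ gives
$$\|\bar x_i\|^2=\frac{\|\bar x\|^2}N\le C\sigma^2d .$$
Adding $\operatorname{trace}\operatorname{Cov}x_i(t)\le C\sigma^2d$ completes the proof. ∎

## 6. Conclusions

For smooth, strongly convex local objectives, exact time-invariant optimization on weight-balanced digraphs needs neither network-dependent tuning nor a transmitted variable that absorbs the noise. Averaged fractional integrators give a time-averaged noise gain that is uniform in the size, the topology and the constant delays of the network. For white noise of constant covariance and no delays, a larger number of channels gives a uniform steady-state bound for every agent.

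It remains open whether the bound for individual agents survives arbitrary delays, and whether it holds with $O(\log2\kappa)$ channels. Switching digraphs, unbalanced digraphs and local objectives that are merely convex are not covered by our proofs.

## Appendix

**LEMMA A.1.** *Let $q(t)=1-\frac32t+t^2$ and $t_l=4^{-l}t_0$ with $t_0\ge0$, and let $w_l$ be as in (4.2). Then*
$$\sum_l\frac{w_l}{q(t_l)}\le1+9w_0,\qquad\sum_l\frac{t_l}{q(t_l)}\le7 .$$

*Proof.* Let $\Phi(t):=3\min\{t,3\}$. We claim that
$$\frac1{q(t)}-1\le\Phi(t)-\eta\Phi(t/4).$$
For $t\le3$, the right side is at least $24t/11$. The left side is at most $2t$, because $(1+2t)q(t)-1=2t(t-\frac12)^2\ge0$. For $t\ge3$, the right side is at least $9(1-\eta)\ge-9/11$, and the left side is at most $1/q(3)-1=-9/11$. Multiply the claim at $t_l$ by $w_l=w_0\eta^l$ and sum. The right side telescopes to at most $9w_0$.

For the second bound, $q(t)\ge\frac7{16}\max\{1,t^2\}$. The sum is therefore at most $\frac{16}7\sum_l\min\{t_l,1/t_l\}\le\frac{16}7\cdot\frac83<7$. ∎

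*Proof of Corollary 4.4.* Put $\beta:=b/2$ and $\delta:=1-2\alpha$, and let $E$ be the union of the intervals $[\beta e^{-(j+\alpha)\delta},\beta e^{-j\delta}]$ for $0\le j<J$. Following [16], define
$$K_J(s):=\prod_{j=0}^{J-1}\frac{s+\beta e^{-j\delta}}{s+\beta e^{-(j+\alpha)\delta}}=\exp\int_E\frac{d\rho}{s+\rho}.$$
Its poles and zeros interlace. Hence $K_J(s)=1+\int\mu_J(d\rho)/(s+\rho)$ for a positive measure $\mu_J$ with $J$ atoms and mass $|E|\le b/2$. The proof of Theorem 4.2(i) uses the filter only through (5.1), the norm $\|k\|_{L^2}$, and (5.13). We check these in turn.

The first and third properties in (5.1) follow from the representation by $\mu_J$. For the second, let $\omega=|\operatorname{Im}s|>0$. Then $|\arg K_J(s)|\le\int_E\omega\,d\rho/(\omega^2+\rho^2)$. In the variable $\ln\rho$, the integrand is unimodal, with integral $\pi/2$ and maximum $1/2$. Its sum over any arithmetic progression of step $\delta$ is thus at most $\pi/(2\delta)+1/2$. It follows that $|\arg K_J|\le\alpha(\pi+\delta)/2\le\pi/4$.

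For real $s>0$, the function $\rho/(s+\rho)$ increases with $\rho$. Comparing its averages in the variable $\ln\rho$ gives
$$\Big(\frac{s+\beta}{s+\beta e^{-J\delta}}\Big)^\alpha\le K_J(s)\le\Big(1+\frac{\beta e^\delta}s\Big)^\alpha .$$
The upper bound gives, uniformly in $J$,
$$\|k\|_{L^2}\le\int\frac{\mu_J(d\rho)}{\sqrt{2\rho}}=\frac1{\pi\sqrt2}\int_0^\infty\frac{K_J(s)-1}{\sqrt s}\,ds\le C.$$

Finally, for $s\in\mathbb C_+$ the numbers $1$ and $1/(s+\rho)$ lie in a common quadrant, so $|K_J(s)|\ge K_J(|s|)/\sqrt2$. The lower bound then gives $|\hat p(s)|\le C(|s|^{\alpha-1}+e^{-\alpha\delta J}|s|^{-1})$. The computation in (5.13) yields $\langle p\rangle_T\le C(T^{-\alpha}+e^{-\alpha\delta J})$. ∎

*Proof of Proposition 4.5.* (i) Suppose that such a $C$ exists. On an eigenvector of $\mathsf L$ with eigenvalue $\lambda$, the transfer function from $\theta$ to $x$ is
$$H(s,\lambda)=P_{x\theta}+\lambda P_{xe}(\mathrm I-\lambda P_{ye})^{-1}P_{y\theta},$$
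where the $P$'s are the rational transfer matrices of an agent. Write $H=A/B$ with coprime polynomials in $(s,\lambda)$. We analyze this ratio at the origin, in the spirit of [12].

Exactness implies that $H(\cdot,\lambda)$ is stable for every eigenvalue of a ring. It also gives $H(0,0)=1$, and $H(0,\lambda)=0$ for the nonzero eigenvalues. Hence $s$ divides $A$ and does not divide $B$. Nor does $\lambda$ divide $B$, because $H(\cdot,0)=P_{x\theta}$ is finite.

Sinusoidal inputs and the maximum principle give $|H(s,\lambda)|\le\sqrt2C$ for $s\in\mathbb C_+$. The eigenvalues of rings are dense in the disc $D:=\{|\lambda-1|<1\}$, so $|A|\le\sqrt2C|B|$ on $\mathbb C_+\times D$. It follows that $B$ has no zero there. Indeed, zeros of $B$ are never isolated, whereas $A$ and $B$ have only finitely many common zeros.

Consider a Puiseux branch $\lambda=as^\varrho(1+o(1))$, $a\ne0$, of $\{B=0\}$ at the origin. If $\varrho>1$, then $\arg(as^\varrho)$ sweeps an arc longer than $\pi$ as $s$ ranges over $\mathbb C_+$. The branch then enters $\mathbb C_+\times D$, which is impossible. Exchanging the variables excludes $\varrho<1$. Thus the Newton polygon of $B$ is a single segment from $(j,0)$ to $(0,j)$, where possibly $j=0$. In other words, the lowest homogeneous part $B_j$ of $B$ contains both $s^j$ and $\lambda^j$.

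Scaling $(s,\lambda)$ toward the origin shows that $A$ has no terms of degree below $j$, and that $|A_j|\le\sqrt2C|B_j|$ on $\mathbb C_+^2$. The ratio $s/\lambda$ covers $\mathbb C\setminus(-\infty,0]$ there. So $A_j/B_j$ is a rational function of $s/\lambda$ that is bounded on a dense set, and it is constant. It vanishes at $s=0$, and hence $A_j=0$. But then $H(s,0)\to0$ as $s\to0$, which contradicts $H(0,0)=1$.

(ii) Let $x^0,y^0$ be the outputs of an agent with $\theta_i\equiv1$ and $e_i\equiv0$. By assumption $\|y^0\|\le Y$ for some $Y$, and by exactness $x^0(t)\to1$. On a ring, let $\varsigma$ be the smallest nonzero singular value of $\mathsf L$. Choose a unit vector $\theta\perp\mathbb 1$ with $\|\mathsf L\theta\|=\varsigma$. Then $x^*=0$ and $\|z^*\|\le1/\varsigma$.

The signals $x^0\theta$ and $\theta\otimes y^0$ are the response of the network to $\theta$ when the disturbance $-\mathsf L\theta\otimes y^0$ is added to $e$. Let $\Phi$ be the closed-loop kernel from such disturbances to $x$. By linearity,
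$$x=x^0\theta+\Phi*(\mathsf L\theta\otimes y^0).$$
The noise assumption and the Itô isometry give $\|\Phi v\|_{L^2}^2\le V\|v\|^2$. Applying the Cauchy–Schwarz inequality to each coordinate of $y^0$, we obtain
$$\|x(t)\|\ge|x^0(t)|-\varsigma Y\sqrt{n_yVt}.$$
Take $T=\epsilon/\varsigma^2$ with $\epsilon>0$ small and fixed, and let $\varsigma\to0$ along a sequence of rings. Then $\langle x\rangle_T\ge1/2$ eventually. The proposed bound is $O(\varsigma^{2\alpha-1}+\varsigma)$, which tends to zero if $\alpha>1/2$. This is a contradiction. ∎
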